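# The optimal residual rate of viscosity approximation with Meir-Keeler contractions for averaged resolvents in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the iteration $z_{n+1}=S_N(\alpha_n\phi z_n+(1-\alpha_n)z_n)$ of Kim and Tuyen can reduce the residual $\|z_n-S_Nz_n\|$, in the worst case over Banach spaces. Here $S_N=a_0I+\sum_{i=1}^Na_iJ^{A_i}$ is an average of resolvents on a convex set of diameter at most $1$, and $\phi$ is a Meir-Keeler contraction with convex modulus $\omega$. Put

$$\rho_n=\frac{\min\{1,\omega^{-1}(H_n/n)\}}{H_n},\qquad H_n^2=1+n\Big(a_0+\sum_{i=1}^Na_i^2\Big).$$

Explicit step sizes give a residual of at most $640\rho_n$ in every Banach space. Conversely, for each $n$ we construct one problem, in a smooth and strictly convex finite-dimensional space, on which every choice of step sizes leaves a residual of at least $c(1-a_0)\rho_n$ during the first $n$ steps. The constant $c>0$ is absolute. In particular, the worst-case rate $O(1/n)$ is available only when the modulus forces $\phi$ to be a Banach contraction.

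**MSC:** 47H06; 47H09; 47J25; 65J15

**Keywords:** accretive operators; Meir-Keeler contraction; viscosity approximation; asymptotic regularity; lower bound

## 1 Introduction

Throughout, $E$ is a real Banach space and $C$ is a nonempty, closed, and convex subset of $E$. An operator $A:E\to2^E$ with domain $D(A)$ is accretive if

$$\|x-y\|\le\|x-y+r(u-v)\|\quad\text{for all } u\in Ax,\ v\in Ay,\ r>0.$$

By a lemma of Kato [1], this agrees with the definition by the duality mapping. Under the range condition

$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA),\tag{1.1}$$

the resolvent $J^A=(I+A)^{-1}$ is a nonexpansive self-mapping of $C$ whose fixed points are the zeros of $A$.

To find a common zero of accretive operators $A_1,\dots,A_N$, Zegeye and Shahzad [2] used the convex combination

$$S_N=a_0I+a_1J^{A_1}+\cdots+a_NJ^{A_N}.\tag{1.2}$$

The viscosity method of Moudafi [3] selects a fixed point of such a mapping by means of a Banach contraction. Suzuki [4] showed that a contraction in the sense of Meir and Keeler [5] can be used instead. Kim and Tuyen [6] brought these ideas together in the algorithm

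$$y_n=\alpha_n\phi z_n+(1-\alpha_n)z_n,\qquad z_{n+1}=S_Ny_n,\qquad n\ge0,\tag{1.3}$$

and obtained the following theorem.

**Theorem 1.1** [6] *Suppose that $E$ is reflexive and strictly convex, that its norm is uniformly Gâteaux differentiable, and that every nonempty closed convex subset of $C$ has the fixed point property for nonexpansive mappings. Let $A_1,\dots,A_N$ be accretive operators which satisfy* (1.1) *and have a common zero. Let all the weights $a_i$ be positive, and let $\phi$ be a Meir-Keeler contraction on $C$. If $\{\alpha_n\}\subset(0,1)$ satisfies*

(C1) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$,

(C2) $\sum|\alpha_n-\alpha_{n-1}|<\infty$ *or* $|\alpha_n-\alpha_{n-1}|/\alpha_n\to0$,

*then $\{z_n\}$ converges strongly to a common zero of the $A_i$.*

This theorem gives no rate, and so it does not show what is lost by passing from Banach contractions to Meir-Keeler contractions. The usual quantity for such a comparison is the residual $\|z_n-S_Nz_n\|$, which is well understood at two extremes.

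For a Banach contraction, Sabach and Shtern [7] obtained the rate $O(1/n)$ for Moudafi's method. Extensions to hyperbolic spaces and to accretive operators are due to Cheval and Leuştean [8] and to Firmino and Leuştean [9]. Contreras and Cominetti [10] proved that the order $1/n$ is optimal for Mann-type iterations in normed spaces.

When $\phi$ is absent and $a_0>0$, algorithm (1.3) is a Krasnosel'skii-Mann iteration. Its rate was found by Baillon and Bruck [11], and Cominetti, Soto, and Vaisman [12] extended the estimate to variable weights.

**Theorem 1.2** [11, 12] *Let $T:C\to C$ be nonexpansive, let $0<a<1$, and let $x_{n+1}=ax_n+(1-a)Tx_n$. Then*

$$\|x_n-Tx_n\|\le\frac{\operatorname{diam}C}{\sqrt{\pi a(1-a)n}}.$$

Bravo and Cominetti [13] showed that the constant $1/\sqrt\pi$ is sharp. Asymptotic regularity of a single firmly nonexpansive mapping with bounded orbits goes back to Reich and Shafrir [14]; a quantitative version was given by Nicolae [15]. For Meir-Keeler contractions, the closest work is that of Kohlenbach and Pinto [16], who transfer rates of convergence and of metastability from constant anchors to the viscosity method. None of these papers identifies the optimal residual rate between the two extremes.

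In this paper we identify that rate for (1.3). Every Meir-Keeler contraction on $C$ satisfies

$$\|\phi x-\phi y\|\le\|x-y\|-\omega(\|x-y\|),\qquad x,y\in C,\tag{1.4}$$

for some convex modulus $\omega$ (Lemma 2.2). We allow $a_0\in[0,1)$ and $a_1,\dots,a_N>0$, and for $n\ge1$ we put

$$\sigma=a_0+\sum_{i=1}^Na_i^2,\qquad H_n=\sqrt{1+\sigma n},\qquad \delta_n=\min\{1,\omega^{-1}(H_n/n)\},\qquad \rho_n=\frac{\delta_n}{H_n}.\tag{1.5}$$

When $\operatorname{diam}C\le1$, the best residual that can be guaranteed in all Banach spaces lies between $c(1-a_0)\rho_n$ and $640\rho_n$ (Theorems 3.3 and 3.4). For fixed weights and a fixed modulus, its order is

$$n^{-1/2}\,\omega^{-1}(n^{-1/2}).$$

The example behind the lower bound satisfies the hypotheses of Theorem 1.1 on the space, the set, and the operators. It is chosen before the step sizes. Hence the rate cannot be improved by giving up (C1) and (C2), by knowing the number of steps in advance, or by adapting the steps to the problem. In Section 4 we show that, for power moduli other than the linear one, the optimal rate with equal weights also deteriorates as the number of operators grows.

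Several tools come from earlier work. The induction in Proposition 3.1 is modeled on [7]. The two-index inequality in Theorem 3.3 is of the kind used by Crandall and Liggett [17] and Kobayashi [18]. Shift operators and random walks appear in the sharp estimates of [10-13]. Our example couples a shift to a rotation whose speed is governed by the step sizes themselves.

## 2 Preliminaries

A mapping $\phi:C\to C$ is a Meir-Keeler contraction if for each $\varepsilon>0$ there is $\delta>0$ such that $\|x-y\|<\varepsilon+\delta$ implies $\|\phi x-\phi y\|<\varepsilon$.

By a *modulus* we mean a convex function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $0<\omega(t)\le t$ for $t>0$. Such a function is an increasing bijection with slopes at most $1$. Thus $\omega(t)/t$ is nondecreasing, and so is $t-\alpha\omega(t)$ for every $\alpha\in[0,1]$. We say that $\phi$ *has modulus* $\omega$ if (1.4) holds. This is the weak contractivity condition of Alber and Guerre-Delabriere [19].

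Given $\omega$ and the weights, an *admissible problem* consists of:

- a Banach space $E$ and a closed convex set $C\subset E$ with $\operatorname{diam}C\le1$;
- accretive operators $A_1,\dots,A_N$ which satisfy (1.1) and have a common zero;
- a mapping $\phi:C\to C$ with modulus $\omega$, and a point $z_0\in C$.

Unbounded sets are treated in Remark 3.7.

**Lemma 2.1** [4] *If $\phi$ is a Meir-Keeler contraction on $C$, then for each $\varepsilon>0$ there is $r<1$ such that $\|\phi x-\phi y\|\le r\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

**Lemma 2.2** *A mapping $\phi:C\to C$ is a Meir-Keeler contraction if and only if it has a modulus.*

*Proof* Let $\phi$ be a Meir-Keeler contraction. For $s>0$ put

$$\chi(s)=1-\sup\Big\{\frac{\|\phi x-\phi y\|}{\|x-y\|}:\|x-y\|\ge s\Big\},$$

where $\sup\emptyset=0$. This function is nondecreasing, and it takes values in $(0,1]$ by Lemma 2.1. So $\omega(t)=\int_0^t\chi(s)\,ds$ is a modulus, and (1.4) follows from $\omega(t)\le t\chi(t)$. The converse holds because $t-\omega(t)$ is continuous, nondecreasing, and smaller than $t$ for $t>0$. □

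**Lemma 2.3** *Let $\sigma\in[0,1]$ be arbitrary, and define $H_n,\delta_n,\rho_n$ as in* (1.5). *Then $\delta_n$ and $\rho_n$ are nonincreasing and tend to $0$, $\delta_1=1$, and $n\rho_n$ is nondecreasing and at least $1/\sqrt2$. The sequence*

$$\alpha_0=\tfrac12,\qquad\alpha_n=\min\{\tfrac12,2\rho_n\}\quad(n\ge1)\tag{2.1}$$

*satisfies* (C1), (C2), *and*

$$0\le\alpha_k-\alpha_{k+h}\le\frac{2h\rho_k}{k},\qquad k\ge1,\ h\ge0.\tag{2.2}$$

*Proof* The numbers $t_n=H_n/n$ decrease to $0$. The function $f=\min\{1,\omega^{-1}\}$ is continuous, concave, and nondecreasing, with $f(0)=0$ and $f(t)=1$ for $t\ge1$. The first assertions follow from $\delta_n=f(t_n)$, $n\rho_n=f(t_n)/t_n$, and $1\le t_1\le\sqrt2$. They imply (C1) and (C2). Finally, $n\alpha_n$ is nondecreasing, so $\alpha_{k+h}\ge k\alpha_k/(k+h)$. This gives (2.2). □

**Lemma 2.4** *Let $J$ be the identity or the resolvent of an accretive operator satisfying* (1.1). *For $s\ge0$ and $x,y\in C$,*

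$$(1+s)\|Jx-Jy\|\le\|s(Jx-Jy)+(x-y)\|.$$

*Proof* For a resolvent, use $x-Jx\in AJx$ and accretivity with $r=1/(1+s)$. For the identity there is equality. □

**Lemma 2.5** *Let $R:C\to C$ be nonexpansive and let $\mu>0$. Then $A=\mu(I-R)$, with domain $C$, is accretive and satisfies* (1.1). *For $z\in C$, the point $y=J^Az$ is the unique solution in $C$ of $(1+\mu)y=z+\mu Ry$.*

*If $R':C\to C$ satisfies $\sup_C\|R'x-Rx\|\le\xi$ and $(1+\mu)y'=z+\mu R'y'$, then $\|y-y'\|\le\mu\xi$.*

*Proof* Accretivity follows from the triangle inequality. The range condition and the description of $J^A$ follow from Banach's principle, applied to $y\mapsto(z+r\mu Ry)/(1+r\mu)$. For the last assertion, note that $(1+\mu)\|y-y'\|\le\mu\|y-y'\|+\mu\xi$. □

## 3 Main results

We start with one proposition for each of the two bounds. The first uses only the nonexpansiveness of $S_N$.

**Proposition 3.1** *Let $\operatorname{diam}C\le1$, let $\phi:C\to C$ have modulus $\omega$, and let $\sigma\in[0,1]$ be arbitrary. Generate $\{z_n\}$ by* (1.3) *and* (2.1), *with any nonexpansive self-mapping of $C$ in place of $S_N$. Then*

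$$\|z_k-z_{k+h}\|\le4(h+H_k)\rho_k,\qquad k,h\ge1.$$

*Proof* Fix $h$, and write $e_k=\|z_k-z_{k+h}\|$ and $B_k=4(h+H_k)\rho_k$. For $l=k+h$ we have

$$y_k-y_l=(1-\alpha_k)(z_k-z_l)+\alpha_k(\phi z_k-\phi z_l)+(\alpha_k-\alpha_l)(\phi z_l-z_l).\tag{3.1}$$

Together with (1.4) and (2.2), this gives

$$e_{k+1}\le e_k-\alpha_k\omega(e_k)+2h\rho_k/k.$$

By Lemma 2.3, $e_1\le1\le B_1$ and $B_{k+1}\ge kB_k/(k+1)$.

Suppose that $e_k\le B_k$. If $B_k\ge2$, then $e_{k+1}\le1\le B_{k+1}$. Otherwise $\rho_k<1/4$ and $\delta_k<1$, so that $\alpha_k=2\rho_k$ and $\omega(\delta_k)=H_k/k$. Since $B_k\ge\delta_k$, convexity gives

$$\omega(B_k)\ge\frac{B_k}{\delta_k}\,\omega(\delta_k)=\frac{B_k}{k\rho_k}.$$

As $t-\alpha_k\omega(t)$ is nondecreasing, we obtain

$$e_{k+1}\le B_k-\frac{2B_k}{k}+\frac{B_k}{k}\le B_{k+1}.$$

This completes the induction. □

For the lower bound, fix $n\ge1$ and set

$$\eta=10^{-6},\qquad H=H_n,\qquad\theta=\frac\eta H,\qquad d=\eta\delta_n,\qquad\kappa=\frac{\omega(2d)}{2d}.\tag{3.2}$$

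Then $0<\kappa\le1$ and $\theta d=\eta^2\rho_n$. By convexity,

$$\kappa d\le\eta\,\omega(\delta_n)\le\eta H/n.\tag{3.3}$$

The example will have a scalar coordinate $q$, which measures the recent step sizes, and a string of complex coordinates. The string is shifted, and rotated at a speed that depends on $q$. Large steps damp the string, but they also twist it. Once the steps become small, too little damping remains to remove the twist. The next proposition makes this precise.

**Proposition 3.2** *Let $0\le t\le n$ be an integer and let $\alpha_0,\dots,\alpha_{t-1}\in[0,1]$. Let $0<v\le1$ and $v\theta/2\le\gamma\le\min\{\theta,2v\theta\}$. Assume the following.*

(i) *$q_0=1/2$ and $q_{k+1}=(1-\gamma)r_k$, where $r_k=q_k+\alpha_k(1/2-q_k)$.*

(ii) *The numbers $g_0,\dots,g_{t-1}$ lie in $[0,\theta]$, and $g_k=\theta$ whenever $q_k\ge2d$.*

(iii) *$G_0,\dots,G_{t-1}$ are random nonnegative integers such that*

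$$\mathbb E\Big|\sum_{k<t}c_k(G_k-v)\Big|\le7H\quad\text{for all constants }c_k\in[-1,1].$$

*For $1\le m\le n$, let a walker start at the site $m$ and perform the steps $k=t-1,\dots,0$, in this order. In step $k$ it makes $G_k$ unit moves to the left, collects the factor $e^{\mathrm ig_k}$ at each move, and then collects the factor $1-\kappa\alpha_k$. On reaching $0$ it stops and collects nothing further. Let $Z_m$ be the product of the collected factors, and put $X_m=d\,\mathbb EZ_m$ and $X_0=d$. Then*

$$\max\Big\{\theta q_t,\ \max_{1\le m\le n}|X_m-X_{m-1}|\Big\}\ge\frac{\theta d}4.$$

*Proof* We may assume that $q_t<2d$. Since $q_0\ge4d$, there is a last index $s<t$ with $q_s\ge4d$.

We first bound the damping after time $s$. For $s<k<t$ we have $q_k<4d\le1/4$ and $r_k=q_{k+1}/(1-\gamma)\le8d$. Hence

$$\alpha_k/4\le r_k-q_k=q_{k+1}-q_k+\gamma r_k\le q_{k+1}-q_k+8d\theta.$$

Summing, and using (3.3) and $H/n\le\sqrt2$, we get

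$$\kappa\sum_{s<k<t}\alpha_k\le\kappa d(16+32\theta n)\le\eta(16\sqrt2+32\eta)\le24\eta.\tag{3.4}$$

Next put $\ell=\lfloor1/(2\gamma)\rfloor$. The assumptions on $\gamma$ give

$$\frac1{8\theta}\le v\ell\le\frac1\theta.\tag{3.5}$$

Since $q_{k+1}\ge(1-\gamma)q_k$ and $(1-\gamma)^\ell\ge1/2$, we have $q_k\ge2d$ for $s\le k\le\min\{t,s+\ell\}$. Therefore $s+\ell<t$, and $g_k=\theta$ for $s<k\le s+\ell$.

Let $n_1=t-1-s-\ell$, and define

$$M_1=\sum_{s+\ell<k<t}G_k,\qquad M_2=\sum_{s<k<t}G_k,$$

$$Y=\sum_{s+\ell<k<t}(g_k-\theta)G_k,\qquad \bar Y=v\sum_{s+\ell<k<t}(g_k-\theta).$$

By (iii), $\mathbb E|Y-\bar Y|\le7\theta H=7\eta$.

Let $m$ be an integer in the interval

$$\Lambda=[vn_1+v\ell/4,\ vn_1+3v\ell/4]\subset(0,n].$$

If the event $M_1<m\le M_2$ fails, then $|M_1-vn_1|$ or $|M_2-v(n_1+\ell)|$ is at least $v\ell/4$. By (iii), (3.5), and Markov's inequality, this has probability at most $56H/(v\ell)\le448\eta$.

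If $M_1<m\le M_2$, the walker reaches $0$ in a step $k$ with $s<k\le s+\ell$. Each of its last $m-M_1$ moves then contributes $e^{\mathrm i\theta}$. By (3.4), on this event

$$Z_m=We^{\mathrm i(\theta m+Y)}\quad\text{with }1-24\eta\le W\le1.$$

Since $|Z_m|\le1$ always, it follows that

$$\big|X_m/d-e^{\mathrm i(\theta m+\bar Y)}\big|\le(896+24+7)\eta<10^{-3}.\tag{3.6}$$

Let $m_1$ and $m_2$ be the least and the greatest integers in $\Lambda$. As $v\ell\ge8$, we have $v\ell/4\le m_2-m_1\le v\ell/2$. So $\Delta=\theta(m_2-m_1)$ lies in $[1/32,1/2]$, and (3.6) gives

$$|X_{m_2}-X_{m_1}|\ge d\big(\Delta/2-2\cdot10^{-3}\big)\ge\frac{d\Delta}4=(m_2-m_1)\frac{\theta d}4.$$

One of the $m_2-m_1$ consecutive differences is therefore at least $\theta d/4$ in absolute value. □

We now return to the mapping (1.2), with $\sigma$ given by (1.5).

**Theorem 3.3** *For every admissible problem, the sequence generated by* (1.3) *with the step sizes* (2.1) *satisfies*

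$$\|z_n-S_Nz_n\|\le640\rho_n,\qquad n\ge1.$$

*Proof* For $n\le2$ the right side exceeds $1$. Let $n\ge3$, and put

$$m=\lfloor(n-1)/2\rfloor,\qquad L=\lceil H_m\rceil.$$

Then $m\ge n/4$ and $2\le L\le2H_m$. Write $J_0=I$, $J_i=J^{A_i}$, and

$$u_k^i=J_iy_k,\qquad D_i(k,l)=\|u_k^i-u_l^i\|,\qquad0\le i\le N.$$

We work in the region

$$\Omega=\{(k,l):m\le k\le n-1,\ 0\le l-k\le L\}.$$

By (3.1) and Proposition 3.1,

$$D_i(k,l)\le D_0(k,l)\le4(L+H_k)\rho_k+\alpha_k\le14\delta_m\quad\text{on }\Omega.\tag{3.7}$$

*Step 1. A recursive inequality.* Let $m\le k\le n-2$ and $1\le l-k\le L-1$, and put $s_i=a_i/2$. We have

$$z_{k+1}-z_{l+1}=\sum_{j=0}^Na_j(u_k^j-u_l^j)\quad\text{and}\quad s_i\le(1-\alpha_{k+1})a_i.$$

Moreover, $\alpha_{k+1}-\alpha_{l+1}\le4\delta_m/m$ by (2.2). So (3.1), at the indices $k+1$ and $l+1$, yields

$$\|y_{k+1}-y_{l+1}-s_i(u_k^i-u_l^i)\|\le\sum_{j=0}^Na_jD_j(k,l)-s_iD_i(k,l)+\frac{4\delta_m}m.$$

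Let $w_0=(1+a_0)/2$ and $w_j=a_j/2$ for $j\ge1$. These weights sum to $1$, and $\sum a_jD_j\le\sum w_jD_j$ because $D_j\le D_0$. Now apply Lemma 2.4 to $y_{k+1}$ and $y_{l+1}$, and use the identity

$$(u_{k+1}^i-u_{l+1}^i)+(u_k^i-u_l^i)=(u_{k+1}^i-u_l^i)+(u_k^i-u_{l+1}^i).$$

We obtain

$$\begin{aligned}(1+s_i)D_i(k+1,l+1)\le{}&s_i\big[D_i(k+1,l)+D_i(k,l+1)-D_i(k,l)\big]\\&+\sum_{j=0}^Nw_jD_j(k,l)+\frac{4\delta_m}m.\end{aligned}\tag{3.8}$$

Since $w_i\ge s_i$, all coefficients on the right are nonnegative once like terms are collected.

*Step 2. A comparison function.* Put $\lambda=36\delta_m/(\sigma m)$. With $h=l-k$, define on $\Omega$

$$F_i(k,l)=14\delta_m\Big(\frac hL+\frac{n-1-k}m\Big)+\lambda\big(h(L-h)+1-a_i\big).$$

When $h=0$, we have $D_i=0\le F_i$. When $h=L$ or $k=m$, we have $D_i\le F_i$ by (3.7). For $k,l$ as in Step 1, direct computation gives

$$F_i(k+1,l)+F_i(k,l+1)-F_i(k,l)=F_i(k+1,l+1)-2\lambda$$

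and

$$\sum_jw_jF_j(k,l)=F_i(k+1,l+1)+\frac{14\delta_m}m+\lambda\Big(a_i-\sum_jw_ja_j\Big).$$

Also $2s_i=a_i$ and $\sum_jw_ja_j\ge\sigma/2$. Hence the right side of (3.8), with $F$ in place of $D$, is at most

$$(1+s_i)F_i(k+1,l+1)+\frac{18\delta_m}m-\frac{\lambda\sigma}2=(1+s_i)F_i(k+1,l+1).$$

Induction on $k+l$ shows that $D_i\le F_i$ on $\Omega$ for every $i$.

*Step 3. The residual.* If $\sigma m\ge1$, then $\sigma m\ge H_m^2/2$, and so

$$\|y_{n-1}-y_n\|\le F_0(n-1,n)\le\frac{14\delta_m}L+\lambda L\le158\rho_m.$$

If $\sigma m<1$, then $H_m<\sqrt2$, and the same bound follows from (3.7). By Lemma 2.3, $\rho_m\le4\rho_n$. Therefore

$$\|z_n-S_Nz_n\|\le\|y_{n-1}-z_n\|\le\|y_{n-1}-y_n\|+\alpha_n\le634\rho_n.$$

This proves the theorem. □

The next theorem shows that no rule for choosing the step sizes gives a better order.

**Theorem 3.4** *There is an absolute constant $c>0$ with the following property. For every modulus $\omega$, all weights, and every $n\ge1$, there is an admissible problem in a smooth and strictly convex space of dimension at most $(2n+1)N$ such that*

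$$\min_{0\le t\le n}\|z_t-S_Nz_t\|\ge c(1-a_0)\rho_n$$

*for every choice of $\alpha_0,\dots,\alpha_{n-1}\in[0,1]$.*

*Proof* We use the constants (3.2) and write $b=1-a_0$. We first construct $\phi$ and a nonexpansive mapping $S$ in a nonsmooth norm, and prove that the iteration (1.3) with $S$ in place of $S_N$ satisfies

$$\|z_t-Sz_t\|\ge\frac{b\,\theta d}{12},\qquad0\le t\le n,\tag{3.9}$$

for all step sizes. The last step of the proof perturbs these data.

*Step 1. The basic mappings.* Regard $V=\mathbb R\times\mathbb C^n$ as a real space with the norm

$$\|(q,x)\|=|q|+\max_{1\le m\le n}|x_m|.$$

The set $K=\{(q,x):0\le q\le1/2,\ \max_m|x_m|\le d\}$ is compact and convex, and its diameter is at most $3/4$. We use the convention $x_0=d$. For $\tau\in[\theta,1]$ define self-mappings of $K$ by

$$T_\tau(q,x)=\Big((1-\tau)q,\ \big(e^{\mathrm ig(q)}x_{m-1}\big)_{m=1}^n\Big),\qquad g(q)=\theta\min\{q/d,1\},$$

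$$\phi(q,x)=\big(\tfrac12,\ (1-\kappa)x\big).$$

Each $T_\tau$ fixes $p=(0,(d,\dots,d))$. It is nonexpansive because $\tau\ge\theta$ and

$$|e^{\mathrm ig(q)}x_{m-1}-e^{\mathrm ig(q')}x'_{m-1}|\le|x_{m-1}-x'_{m-1}|+\theta|q-q'|.$$

For two points of $K$, the number $u=\max_m|x_m-x'_m|$ is at most $2d$, so $(1-\kappa)u\le u-\omega(u)$. Since $u$ is at most the distance between the points, $\phi$ has modulus $\omega$.

Finally, $d\,|e^{\mathrm ig(q)}-1|\le\theta q$. Hence, on $K$,

$$\begin{aligned}\|(q,x)-T_\theta(q,x)\|&=\theta q+\max_m|x_m-e^{\mathrm ig(q)}x_{m-1}|\\&\ge\max\Big\{\theta q,\ \max_m|x_m-x_{m-1}|\Big\}.\end{aligned}\tag{3.10}$$

In the next two steps, $t\le n$ and the step sizes are arbitrary. The mappings and the initial point do not depend on them.

*Step 2. The case $\sigma\ge1/16$.* Take $C=K$ and $z_0=(1/2,(d,\dots,d))$. Let $J$ be the resolvent of $I-T_\theta$, and put $S=a_0I+bJ$.

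By Lemma 2.5, $J(r,x)=(r',x')$, where

$$r'=\frac r{1+\theta},\qquad x'_m=\tfrac12\big(x_m+e^{\mathrm ig(r')}x'_{m-1}\big),\qquad x'_0=d.$$

Solving the recursion gives

$$x'_m=\sum_{h=0}^{m-1}2^{-h-1}e^{\mathrm ihg(r')}x_{m-h}+2^{-m}e^{\mathrm img(r')}d.\tag{3.11}$$

Thus the scalar coordinates $q_k$ of $z_k$ satisfy (i) of Proposition 3.2 with $\gamma=b\theta/(1+\theta)$. The numbers $g_k=g(r_k/(1+\theta))$ satisfy (ii).

Let the $G_k$ be independent, with the following law. With probability $a_0$ we set $G_k=0$. Otherwise we draw $G_k$ from the law that gives mass $2^{-h-1}$ to each integer $h\ge0$. Then $\mathbb EG_k=b$ and $\mathbb EG_k^2=3b$. With $v=b$, the conditions on $\gamma$ hold, and (iii) follows from $\sqrt{3n}\le7H$.

The passage from $z_k$ to $y_k$ multiplies the complex coordinates by $1-\kappa\alpha_k$. So repeated use of (3.11) shows that $z_t=(q_t,X)$, with $X$ as in Proposition 3.2. Since $Jz-T_\theta Jz=z-Jz$, we have $\|z-T_\theta z\|\le3\|z-Jz\|$. Therefore

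$$\|z_t-Sz_t\|\ge\frac b3\|z_t-T_\theta z_t\|.$$

Now (3.10) and Proposition 3.2 give (3.9).

*Step 3. The case $\sigma<1/16$.* Here $b>15/16$, and $b-a_j>11/16$ for $j\ge1$. Give $V^N$ the maximum norm and take $C=K^N$. Let $\phi$ act on each component; it still has modulus $\omega$. Let every component of $z_0$ be $(1/2,(d,\dots,d))$.

For $z=(z^1,\dots,z^N)\in C$ and $1\le i,j\le N$, define

$$(P_iz)^j=\begin{cases}z^i,&j=i,\\T_{\tau_j}z^i,&j\ne i,\end{cases}\qquad\tau_j=\frac\theta{b-a_j}\in[\theta,2\theta].$$

Each $P_i$ is nonexpansive and fixes $(p,\dots,p)$. Put $S=a_0I+\sum_{i=1}^Na_iP_i$. With $i$ ranging over $1,\dots,N$, we have

$$(Sz)^j=(a_0+a_j)z^j+\sum_{i\ne j}a_iT_{\tau_j}z^i.\tag{3.12}$$

By the choice of $\tau_j$, all components of $z_k$ have the same scalar coordinate $q_k$, and (i) holds with $\gamma=\theta$. The numbers $g_k=g(r_k)$ satisfy (ii).

Set

$$\beta=\sum_{j=1}^Na_j(b-a_j)\in[\tfrac12,b],\qquad\pi_j=\frac{a_j(b-a_j)}\beta,\qquad(q_t,X)=\sum_{j=1}^N\pi_jz_t^j.$$

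For fixed $q$, the complex part of $T_\tau(q,x)$ is affine in $x$ and independent of $\tau$. So (3.12) gives

$$\sum_{j=1}^Na_j(z_t-Sz_t)^j=\Big(b\theta q_t,\ \beta\big(X_m-e^{\mathrm ig(q_t)}X_{m-1}\big)_{m=1}^n\Big).$$

Consequently,

$$\|z_t-Sz_t\|\ge\tfrac12\|(q_t,X)-T_\theta(q_t,X)\|.\tag{3.13}$$

To represent $X$, take independent random indices $I_0,\dots,I_t$. The first $t$ of them have the law $(a_0,\dots,a_N)$, and $I_t$ has the law $\pi$ on $\{1,\dots,N\}$. Let $G_k=1$ if $I_k$ differs both from $0$ and from the first nonzero term of $I_{k+1},\dots,I_t$. Let $G_k=0$ otherwise. That first nonzero term is the component in which the walker stands before step $k$. By repeated use of (3.12), $X$ is the vector of Proposition 3.2 for these $G_k$.

It remains to check (iii). Suppose first that $I_t$ has the law $(a_j/b)_{j\ge1}$ instead of $\pi$. Then the first nonzero term of $I_{k+1},\dots,I_t$ has this same law for every $k$. So each $G_k$ has the mean

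$$v=1-a_0-\frac1b\sum_{j=1}^Na_j^2\ge1-\frac\sigma b\ge\frac12,$$

and its variance is at most $\sigma/b$.

For $k<l<t$, consider the event $B=\{I_{k+1}=\dots=I_{l-1}=0\}$. It has probability $a_0^{l-k-1}$, where $0^0=1$. The variable $G_k\mathbf 1_{B^c}$ is a function of $I_k,\dots,I_{l-1}$, and so it is independent of $G_l$. Conditionally on $B$, both $G_k$ and $G_l$ are still Bernoulli variables of mean $v$. Hence

$$|\operatorname{Cov}(G_k,G_l)|\le a_0^{l-k-1}\sigma/b.$$

For $|c_k|\le1$ it follows that

$$\operatorname{Var}\Big(\sum_{k<t}c_kG_k\Big)\le\Big(1+\frac2b\Big)\frac{\sigma n}b\le4H^2.$$

Since $\pi_j\le2a_j/b$, returning to the law $\pi$ at most doubles the expectation of a nonnegative variable. Thus (iii) holds, even with $4H$ on the right. The conditions on $\gamma$ hold because $1/2\le v\le1$. Now (3.13), (3.10), and Proposition 3.2 give (3.9).

*Step 4. Passage to a smooth and strictly convex norm.* In the case of Step 2, let $R_i=T_\theta$ for all $i$, and let $\mu=1$. In the case of Step 3, let $R_i=P_i$, and let $\mu$ be large. As $P_iz$ depends only on $z^i$ and preserves that component, the resolvent of $\mu(I-P_i)$ is $(I+\mu P_i)/(1+\mu)$. It is within $1/(1+\mu)$ of $P_i$ on $C$. In both cases let $\bar p$ be the common fixed point of the $R_i$ found above.

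For $0<\xi<1/3$, choose a smooth and strictly convex norm $\|\cdot\|'$ with

$$\|z\|\le\|z\|'\le(1+\xi)\|z\|.$$

This is possible because the dimension is finite. Define self-mappings of $C$ by

$$R_i'z=\bar p+\frac{R_iz-\bar p}{1+\xi},\qquad\phi'z=\bar p+\frac{\phi z-\bar p}{1+\xi}.$$

In the new norm, $\operatorname{diam}C\le1$, each $R_i'$ is nonexpansive, and $\phi'$ has modulus $\omega$. By Lemma 2.5, the operators $A_i=\mu(I-R_i')$ are accretive in this norm and satisfy (1.1). They have the common zero $\bar p$. Together with $\phi'$ and $z_0$, they form an admissible problem.

Let $\zeta>0$. By Lemma 2.5 in the old norm, we can choose first $\mu$ and then $\xi$ so that the mapping $S_N$ of this problem is within $\zeta$ of $S$, and $\phi'$ is within $\zeta$ of $\phi$, uniformly on $C$. Since $S$ and $\phi$ are nonexpansive in the old norm, the new iterates satisfy $\|z_t'-z_t\|\le2t\zeta$ for all step sizes. By (3.9),

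$$\|z_t'-S_Nz_t'\|'\ge\frac{b\,\eta^2\rho_n}{12}-(4n+1)\zeta,\qquad0\le t\le n.$$

For small $\zeta$ this proves the theorem with $c=\eta^2/13$. □

Define the optimal worst-case residual by

$$\mathcal R_n=\inf_{\alpha\in[0,1]^n}\ \sup\|z_n-S_Nz_n\|,$$

where the supremum runs over all admissible problems with the given modulus and weights.

**Corollary 3.5** *For every $n\ge1$,*

$$c(1-a_0)\rho_n\le\mathcal R_n\le640\rho_n.$$

*The same bounds hold if the infimum and the supremum are interchanged, or if only smooth and strictly convex finite-dimensional spaces are allowed.*

*Proof* The steps in Theorem 3.3 do not depend on the problem, and the problem in Theorem 3.4 does not depend on the steps. □

If no geometric condition is placed on the space, one problem serves for all $n$.

**Corollary 3.6** *For every modulus and all weights, there is an admissible problem such that $\|z_n-S_Nz_n\|\ge c(1-a_0)\rho_n$ for every $n\ge1$ and every sequence $\{\alpha_k\}\subset[0,1]$.*

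*Proof* Take the problems of Theorem 3.4 for $n=1,2,\dots$, translated so that $0$ is a common zero in each. Let $E$ be the $\ell_\infty$-sum of their spaces and $C$ the product of their sets. Define $z_0$, $\phi$, and the $A_i$ componentwise, with $D(A_i)$ consisting of those points of $C$ whose image is a bounded sequence. Accretivity and (1.4) pass to the supremum norm. Condition (1.1) holds because the componentwise resolvents map $C$ into $C$, and $C$ is bounded. The iteration acts componentwise, and its $n$th component gives the estimate. □

**Remark 3.7** The upper bound also applies to unbounded $C$. Let $p$ be a common zero, and choose $r>0$ with $r\ge\|z_0-p\|$ and $\omega(r)\ge\|\phi p-p\|$. The set $\{x\in C:\|x-p\|\le r\}$ is invariant under $\phi$ and under all resolvents. Restrict the operators to this set and divide the norm by $2r$. This gives an admissible problem with modulus $\omega(2rt)/(2r)$. The corresponding steps (2.1) yield, in the original norm,

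$$\|z_n-S_Nz_n\|\le\frac{640}{H_n}\min\{2r,\ \omega^{-1}(2rH_n/n)\}.$$

These steps satisfy (C1) and (C2), so strong convergence is retained under the hypotheses of Theorem 1.1.

**Remark 3.8** The spaces in Theorem 3.4 depend on $n$. We do not claim the lower bound for a prescribed space, such as a Hilbert space. The constants have not been optimized, and the two bounds do not match uniformly as $a_0\to1$.

## 4 Applications

We write $\asymp$ for equivalence up to absolute constants. We first apply Corollary 3.5 to power moduli and equal weights.

**Theorem 4.1** *Let $p\ge1$, let $\omega$ be a modulus with $\omega(t)=t^p/p$ on $[0,1]$, and let $a_0=\dots=a_N=1/(N+1)$. Then*

$$\mathcal R_n\asymp\begin{cases}n^{-1/p},&n\le N,\\[2pt]N^{(p-1)/(2p)}\,n^{-(p+1)/(2p)},&n\ge N.\end{cases}$$

*Proof* Here $a_0\le1/2$ and $1/(N+1)\le\sigma\le2/(N+1)$, so $H_n\asymp\max\{1,\sqrt{n/N}\}$. Since $1\le p^{1/p}\le2$ and $H_n/n\le\sqrt2$, we have $\delta_n\asymp(H_n/n)^{1/p}$. Hence $\rho_n\asymp n^{-1/p}H_n^{-(p-1)/p}$. □

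Thus the number of operators has no effect on the order when $p=1$, and it has a polynomial effect for every $p>1$. We next describe the range of possible rates.

**Theorem 4.2** *Fix the weights.*

(i) *$\mathcal R_n=O(1/n)$ if and only if there is $k>0$ such that $\omega(t)\ge kt$ for all $t\ge0$.*

(ii) *For every modulus, $\mathcal R_n=o(n^{-1/2})$.*

(iii) *For every positive sequence $\varepsilon_n\to0$, there is a modulus for which $\sqrt n\,\mathcal R_n/\varepsilon_n\to\infty$.*

*Proof* By Corollary 3.5 we may replace $\mathcal R_n$ by $\rho_n$. Put $t_n=H_n/n$. For large $n$ we have $n\rho_n=\omega^{-1}(t_n)/t_n$. This sequence is bounded exactly when $\inf_{t>0}\omega(t)/t>0$, which proves (i). Assertion (ii) follows from $\sqrt n\,\rho_n\le\delta_n/\sqrt\sigma$ and $\delta_n\to0$.

For (iii), put

$$\chi(s)=\min\big(\{1\}\cup\{t_n:\sqrt{\varepsilon_n}\ge s\}\big),\qquad s>0.$$

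The set on the right is finite, so $\chi$ takes values in $(0,1]$. It is nondecreasing, and therefore $\omega(t)=\int_0^t\chi(s)\,ds$ is a modulus. Whenever $\varepsilon_n\le1$, we have $\omega(\sqrt{\varepsilon_n})\le t_n$, and so $\delta_n\ge\sqrt{\varepsilon_n}$. Since $H_n\le\sqrt{2n}$, it follows that $\sqrt n\,\rho_n\ge\sqrt{\varepsilon_n/2}$ for large $n$. □

Finally, the same estimates give the optimal rate when $S_N$ is replaced by an arbitrary nonexpansive mapping.

**Theorem 4.3** *Define $\mathcal R_n^0$ as $\mathcal R_n$, but let the supremum run over all nonexpansive mappings $T:C\to C$ in place of $S_N$, still with $\operatorname{diam}C\le1$ and with $\phi$ of modulus $\omega$. Then*

$$\mathcal R_n^0\asymp\min\{1,\omega^{-1}(1/n)\}.$$

*Proof* Proposition 3.1 with $\sigma=0$ and $h=1$ gives

$$\|z_n-Tz_n\|\le\|z_n-z_{n+1}\|+\alpha_n\le10\min\{1,\omega^{-1}(1/n)\}.$$

For the reverse estimate, apply Theorem 3.4 with $N=n$ and equal weights. Then $a_0\le1/2$ and $1\le H_n\le\sqrt3$, so $\rho_n\ge\min\{1,\omega^{-1}(1/n)\}/\sqrt3$. □
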